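\documentclass[a4paper,10pt,oneside]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proof that Sloth's Quartic has no Bernstein Certificate of Nonnegativity on any Finite Subdivision of the Standard Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Sloth's theorem that a certain nonnegative quartic with a single zero has a negative Bernstein coefficient on every finite subdivision of the standard triangle. The proof evaluates one elementary gradient inequality along an edge. It computes no Bernstein coefficient, and it covers Bernstein bases of all degrees at once.
\end{abstract}

\section{Introduction}
Nonnegative coefficients in a Bernstein basis are an easily checked proof that a polynomial is nonnegative on a simplex. Certificates of this type are used in optimization and stability analysis \cite{KamyarPeet}. For a strictly positive polynomial one can always be found, either by raising the degree of the basis or by subdividing the simplex \cite{Leroy}.

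Polynomials with zeros were studied on a fixed simplex in \cite{PowersReznick,CPR}, in the language of P\'olya's Theorem; the criterion in \cite{CPR} decides when raising the degree succeeds. Sloth \cite{Sloth} showed that subdivision can fail, even for a sum of squares with only one zero. His proof, the only one known to us, puts a quartic in Bernstein form, derives two change-of-basis formulas, and composes them to follow a negative coefficient into a corner simplex of the subdivision.

This paper proves the theorem for the same quartic without any change of basis. The idea is that a polynomial with nonnegative Bernstein coefficients can decrease into the simplex only at a rate bounded by a multiple of its own value. Along one edge, at distance $t$ from its zero, Sloth's quartic has size of order $t^4$ but inward slope of order $-t^2$. The inequality behind this idea is classical in substance: it expresses that the first polar of a polynomial is a convex combination of its Bernstein coefficients, as in the theory of de Casteljau and Ramshaw \cite{Ramshaw}. Derivative estimates for univariate polynomials with nonnegative Bernstein coefficients appear in the work of Lorentz \cite{Lorentz}. The contribution here is to apply the inequality to Sloth's example. None of the cited results is used in the proofs.

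Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:counterexample} proves the theorem. The inequality is derived in a few lines in Appendix~\ref{app:useful}.

\section{Preliminaries}\label{sec:preliminaries}
This section recalls what is meant by a certificate and by a subdivision.

A \emph{simplex} $S\subset\mathbb{R}^n$ is the convex hull of $n+1$ affinely independent points $v_0,\dots,v_n$. Its \emph{barycentric coordinates} are the affine polynomials $\lambda_0,\dots,\lambda_n$ determined by $\sum_i\lambda_i=1$ and $\sum_i\lambda_i(x)v_i=x$. They are nonnegative on $S$.

\begin{definition}[Certificate of Nonnegativity]
A real polynomial $F$ of degree at most $d$ has a unique expansion
\[
F=\sum_{\alpha_0+\dots+\alpha_n=d}b_\alpha\,\frac{d!}{\alpha_0!\cdots\alpha_n!}\,\lambda_0^{\alpha_0}\cdots\lambda_n^{\alpha_n},
\]
where the $\alpha_i$ are nonnegative integers. The numbers $b_\alpha$ are its Bernstein coefficients. If none of them is negative, then $F$ has a certificate of nonnegativity of degree $d$ on $S$.
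\end{definition}

\begin{definition}[Subdivision]
A subdivision of a simplex $\triangle$ is a finite family of simplices whose union is $\triangle$.
\end{definition}

Every triangulation is a subdivision, but the simplices of a subdivision need not meet face to face and may overlap.

\section{Counterexample}\label{sec:counterexample}
In this section, $\triangle$ is the standard simplex with vertices $(0,0)$, $(1,0)$, $(0,1)$, and $P$ is the polynomial of \cite{Sloth},
\begin{align*}
P={}&21X_1^4+24X_1^3X_2-36X_1^3+18X_1^2X_2^2-24X_1^2X_2+18X_1^2\\
&+12X_1X_2^3-12X_1X_2^2+30X_2^4.
\end{align*}

\begin{theorem}\label{thm:main}
The polynomial $P$ is a sum of squares, and its only real zero is the origin. Every subdivision of $\triangle$ contains a simplex on which $P$ has no certificate of nonnegativity of any degree.
\end{theorem}

\begin{proof}
Completing squares gives
\[
P=2(3X_1-3X_1^2-2X_1X_2-X_2^2)^2+3(X_1^2-X_2^2)^2+(2X_1X_2+X_2^2)^2+24X_2^4.
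\]
All four squares vanish at the origin, and the second and fourth have no other common zero.

A subdivision is finite, so one of its simplices $S$ contains $p=(0,t)$ for infinitely many $t\in\{1,\frac12,\frac13,\dots\}$. Since $S\subseteq\triangle$ does not lie in a line, we can fix a point $q=(q_1,q_2)\in S$ with $q_1>0$. Suppose that $P$ has a certificate of degree $d$ on $S$. By Lemma~\ref{lem:gradient}, each of these points $p$ satisfies
\begin{equation}\label{eqn:test}
d\,P(p)+\nabla P(p)\cdot(q-p)\geq0.
\end{equation}
From the last three monomials of $P$ we read off
\[
P(0,t)=30t^4,\qquad \nabla P(0,t)=(-12t^2+12t^3,\;120t^3).
\]
Hence the left side of \eqref{eqn:test} is $-12q_1t^2+O(t^3)$. This is negative for all small $t>0$, a contradiction.
\end{proof}

The following two remarks are not needed for the theorem.

\begin{remark}
The same argument applies to the shorter example $Q=X_1^2+(X_1-X_2^2)^2$. It visibly vanishes only at the origin, and it has $Q(0,t)=t^4$ and $\nabla Q(0,t)=(-2t^2,4t^3)$.
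\end{remark}

\begin{remark}
Sloth also identifies a negative coefficient, and its value can be recovered directly. The simplex $S$ above is closed, so it contains the origin, and it meets the line $x_1=0$ in an edge. Its vertices are therefore $v_0=(0,0)$, $v_1=(a,h)$, $v_2=(0,c)$ with $a,c>0$. For $d\geq4$, each monomial of $P$ can be written as
\[
X_1^iX_2^j=(a\lambda_1)^i(h\lambda_1+c\lambda_2)^j(\lambda_0+\lambda_1+\lambda_2)^{d-i-j}.
\]
The product $\lambda_0^{d-3}\lambda_1\lambda_2^2$ occurs on the right only if $i\leq1$ and $i+j\leq3$. The only such term of $P$ is $-12X_1X_2^2$, so
\[
b_{(d-3,1,2)}=-\frac{24ac^2}{d(d-1)(d-2)}.
\]
For $d=4$ this is the value $b_{(1,1,2)}=-ac^2$ found in \cite{Sloth}.
\end{remark}

\appendix
\section{A Useful Inequality}\label{app:useful}

\begin{lemma}\label{lem:gradient}
If a polynomial $F$ has a certificate of nonnegativity of degree $d$ on a simplex $S$, then
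\[
d\,F(p)+\nabla F(p)\cdot(q-p)\geq0\qquad\text{for all }p,q\in S.
\]
\end{lemma}

\begin{proof}
Let $s\in[0,1]$. Each $\lambda_i$ is affine and nonnegative at $p$ and $q$, so $\lambda_i((1-s)p+sq)\geq(1-s)\lambda_i(p)\geq0$. Since $F$ is a nonnegative combination of products of $d$ such factors,
\[
F((1-s)p+sq)-(1-s)^dF(p)\geq0.
\]
The left side vanishes at $s=0$, so its derivative there is nonnegative. This derivative is $\nabla F(p)\cdot(q-p)+d\,F(p)$.
\end{proof}

\end{document}
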